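# Sampling Kernel Gaussian Embeddings and the Price of Separation of Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many observations from an unknown distribution are needed to generate $m$ independent draws from its kernel Gaussian embedding, accurately in total variation. At any finite resolution the answer is $\kappa m+L\sqrt m$. Here $L$ is the largest leverage of a feature vector, and $\kappa$ is the largest factor by which the embedding magnifies a perturbation of the distribution. An explicit sampler attains this bound for every kernel, with no dependence on the ambient dimension. A matching lower bound holds around every distribution whose high-leverage points are not too rare. The magnification behind the separation of measure phenomenon can thus be realised from data, and it is paid for in observations. In Euclidean terms, $n$ non-Gaussian observations in $\mathbb R^d$, with leverage of order $d$ and bounded kurtosis, can be turned into about $\min(n,n^2/d^2)$ Gaussian observations with the same unknown mean and covariance, and no more.

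## 1 Introduction

The exact theory of multivariate inference, due to Wishart, Hotelling and Bartlett, is a theory of Gaussian samples. Its conclusions about means survive non-normality through the central limit theorem. Its conclusions about covariances generally do not [1]. One would therefore like to convert an arbitrary sample into a Gaussian sample with the same mean and covariance. Le Cam's comparison of experiments [2] gives this a precise meaning: a randomised map, which does not know the distribution, should produce output close in total variation to the desired sample.

Santoro, Waghmare and Panaretos [3] gave a new reason to want such a map. They associate with a distribution $\mathbb P$ the Gaussian measure whose covariance is the kernel covariance embedding of $\mathbb P$. For universal kernels, they prove that distinct non-atomic distributions have mutually singular embeddings, and they read this as a reduction of nonparametric testing to Gaussian discrimination. Santoro and Panaretos [4] build a permutation test from a regularised divergence between the embeddings. The reduction itself, however, takes place between populations. Singularity describes what can be learned from a *draw* from the Gaussian embedding, and the statistician holds only draws from $\mathbb P$. Can the former be made from the latter, and at what rate of exchange?

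Existing Gaussian approximations answer different questions. High-dimensional central limit theorems [5, 6] concern one normalised sum. Asymptotic equivalence results [7, 8] replace a sample by one noisy observation of its density. Average-case reductions [9, 10] start from a specified source model. Sample amplification and private sampling [11, 12] produce Gaussian samples from data that are already Gaussian. We know of no earlier determination of the cost of a whole Gaussian sample carrying the unknown covariance of an unknown law.

This paper determines that cost. Theorem 4.1 constructs a sampler, and Theorem 4.2 shows that it is optimal up to logarithms. Corollary 4.3 gives the Euclidean form of the result. Proposition 5.1 identifies the price of a draw with the quantity that diverges in the separation theorem of [3].

## 2 High-Level Overview of the Results

Consider $d$ features, each observation having standardised norm about $\sqrt d$. The obvious method estimates the covariance and samples from the fitted Gaussian. For $m$ draws from the fitted law to be $\varepsilon$-close to $m$ draws from the true law, the estimate must be accurate to $\varepsilon/\sqrt m$ in Hilbert–Schmidt norm. This takes about $md^2/\varepsilon^2$ observations. We show that the true cost is

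$$
n\ \approx\ \kappa m+L\sqrt m ,
$$

with logarithmic dependence on $1/\varepsilon$. In this example $L\approx d$, while $\kappa$ is at most $L$ and can be bounded. The sampler thus works when the covariance cannot be learned to the accuracy with which it is reproduced. When $\kappa$ is bounded and $m\le d^2$, producing $m$ draws costs only $\sqrt m$ times as much as producing one.

**The sampler.** A pilot sample whitens the features, leaving a covariance $I+\Delta$ with $\Delta$ unknown and small in operator norm. Fresh data give an unbiased estimate of $\Delta Z$ for any matrix $Z$. We replace the estimation error by Gaussian noise of known variance. A short recursion of such noisy products then has covariance $I+\Delta$ to very high order, because its coefficients allow for the noise. The saving in $m$ comes from using the same observations for all $m$ columns of $Z$.

The noise replacement combines three known devices: Poisson randomisation [13], correction of a signed kernel [10], and subtraction of an estimated covariance from injected noise [14]. Polynomial square roots are standard for sampling when the covariance is known [15].

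**The lower bound.** The term $\kappa m$ follows by comparing two distributions. For the term $L\sqrt m$, we plant many random atoms in the distribution. A true Gaussian sample leans slightly towards all of them, while a sampler can lean only towards those it has seen. This argument adapts the tracing attacks of data privacy [16].

## 3 Background and Preliminaries

### Operators and Total Variation

We write $|\cdot|$ for the norm of a vector, $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$ for the operator and Hilbert–Schmidt norms, and $\preceq$ for the semidefinite order. The letters $c,C$ denote positive absolute constants that may change between occurrences.

By [17], positive definite matrices $A\ne B$ satisfy

$$
\frac1{100}\le
\frac{\mathrm{TV}\big(\mathcal N(\mu,A)^{\otimes m},\,\mathcal N(\mu,B)^{\otimes m}\big)}
{\min\{1,\ \sqrt m\,\|A^{-1/2}(B-A)A^{-1/2}\|_{\rm HS}\}}
\le\frac32. \tag{1}
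$$

### Gaussian Embeddings at Finite Resolution

Let $k$ be a bounded measurable kernel on a measurable space $\mathcal X$, with separable reproducing kernel Hilbert space $\mathcal H$. The embedding of [3] cannot be sampled without regularisation: finite samples from nearby distributions are close in total variation, while their embeddings are singular. We allow both the projection used in [3] and the ridge used in [4].

Fix a finite-dimensional subspace $E\subset\mathcal H$ and a number $\lambda\ge0$. Let $\xi_x$ be the orthogonal projection of $k(x,\cdot)$ onto $E$, and put

$$
\mu_{\mathbb P}=\int\xi_x\,d\mathbb P,\qquad
S_{\mathbb P}=\int\xi_x\otimes\xi_x\,d\mathbb P,\qquad
T_{\mathbb P}=S_{\mathbb P}+\lambda I .
$$

The *centered* and *uncentered* embeddings are $\mathcal N(0,T_{\mathbb P})$ and $\mathcal N(\mu_{\mathbb P},T_{\mathbb P})$. We consider only laws for which $T_{\mathbb P}$ is invertible, which is automatic when $\lambda>0$. The dimension of $E$ does not enter our bounds.

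With $u_x=T_{\mathbb P}^{-1/2}\xi_x$, define the *leverage* and the *magnification* by

$$
L(\mathbb P)=\operatorname*{ess\,sup}_{x\sim\mathbb P}|u_x|^2,\qquad
\kappa(\mathbb P)=\sup_{\|B\|_{\rm HS}\le1}\operatorname{Var}_{\mathbb P}\langle u_x,Bu_x\rangle .
$$

Let $\mathcal C(L,\kappa)$ be the class of laws with $L(\mathbb P)\le L$ and $\kappa(\mathbb P)\le\kappa$.

### Samplers

A *sampler* is a Markov kernel from $\mathcal X^n$ to $E^m$. It is *$\varepsilon$-accurate at $\mathbb P$* if, on independent inputs from $\mathbb P$, the law of its output is within $\varepsilon$ of $\mathcal N(0,T_{\mathbb P})^{\otimes m}$ in total variation. This law includes the randomness of the inputs. We write $n^*(m,\varepsilon;L,\kappa)$ for the least $n$ at which a single sampler is $\varepsilon$-accurate throughout $\mathcal C(L,\kappa)$.

## 4 From Observations to Gaussian Draws: The Price of Separation

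**Theorem 4.1.** *For every $k,E,\lambda$ as above, and all $L\ge1$, $\kappa\ge0$, $m\ge1$ and $0<\varepsilon\le1/2$,*

$$
n^*(m,\varepsilon;L,\kappa)\le C\,(\kappa m+L\sqrt m)\,\log^3(Lm/\varepsilon).
$$

*The same holds for the uncentered embedding, with $\kappa+1$ in place of $\kappa$.*

If $k(x,x)\le1$ and $\lambda>0$, then $\kappa(\mathbb P)\le L(\mathbb P)\le1/\lambda$ for every $\mathbb P$. The theorem then needs no assumption on the distribution.

The converse also holds for every kernel, and it starts from a prescribed law.

**Theorem 4.2.** *There are absolute constants $c,C,\varepsilon_0>0$ with the following property. Given a law $\mathbb P_0$, put $L=L(\mathbb P_0)$, $\kappa=\kappa(\mathbb P_0)$ and $\pi=\mathbb P_0(|u_x|^2\ge L/2)$. Suppose that $\pi L\ge C$. Then, for every $m\ge1$,*

$$
n^*(m,\varepsilon_0;2L,\bar\kappa)\ge c\,(\kappa m+L\sqrt m),
\qquad\text{where }\ \bar\kappa=C\Big(\kappa+\frac{\log(Lm)}{\pi m}\Big).
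$$

*The proof uses accuracy only at laws $\mathbb P\ge\mathbb P_0/2$. If $m\ge L^2/\kappa^2$, the assumption on $\pi L$ is unnecessary.*

When $\pi L\ge C$ we have $\bar\kappa m\le C\kappa m+L\log(Lm)$. The two theorems therefore agree, on the same class, up to a factor $C\log^4(Lm)$. The lower bound extends to the uncentered embedding, since normalised differences turn $2m$ uncentered draws into $m$ centered ones.

For the Euclidean statement, consider laws on $\mathbb R^d$ with mean $\mu$ and invertible covariance $\Sigma$. Let $\mathcal D(L,\kappa)$ consist of those for which $u=\Sigma^{-1/2}(X-\mu)$ satisfies $|u|^2\le L$ almost surely, and $\operatorname{Var}\langle u,Bu\rangle\le\kappa\|B\|_{\rm HS}^2$ for all $B$.

**Corollary 4.3.** *Consider producing $\mathcal N(\mu,\Sigma)^{\otimes m}$ to within $\varepsilon\le1/2$ in total variation.*

1. *On $\mathcal D(L,\kappa)$, it suffices to have $C\big((\kappa+1)m+L\sqrt m\big)\log^3(Lm/\varepsilon)$ observations.*
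2. *There is an absolute constant $\kappa_*$ such that, for $d\ge C$, $m\ge\log d$ and $\varepsilon\le\varepsilon_0$, at least $c(m+d\sqrt m)$ observations are necessary on $\mathcal D(2d,\kappa_*)$.*
3. *On the class of all log-concave laws, $C(m+d\sqrt m)\log^5(dm/\varepsilon)$ observations suffice.*

Ignoring logarithms, one Gaussian draw on $\mathcal D(2d,\kappa_*)$ thus takes at most $d$ observations. A Gaussian sample with invertible sample covariance costs $d^{3/2}$. A Gaussian sample as large as the original one becomes available at $n\approx d^2$.

**Remark 4.4.** Suppose that $\mathcal X$ is compact, $k$ is continuous and $\lambda>0$. Choose $E$ so that $\sup_x|k(x,\cdot)-\xi_x|$ is as small as desired, and append white noise of variance $\lambda$ on $E^\perp$. By (1), applied to finite-dimensional marginals, Theorem 4.1 then samples the ridge-regularised embedding as a Gaussian process on all of $\mathcal H$.

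## 5 The Roles of Magnification vs Leverage

The next statement connects $\kappa$ with the Feldman–Hájek criterion used in [3].

**Proposition 5.1.** *We have $\kappa(\mathbb P)\le L(\mathbb P)$, and*

$$
\kappa(\mathbb P)=\sup_{0<\chi^2(\mathbb Q\|\mathbb P)<\infty}
\frac{\|T_{\mathbb P}^{-1/2}(S_{\mathbb Q}-S_{\mathbb P})T_{\mathbb P}^{-1/2}\|_{\rm HS}^2}{\chi^2(\mathbb Q\|\mathbb P)} .
$$

*Suppose that $\mathbb P$ is non-atomic and $\mathcal H$ is dense in $L^2(\mathbb P)$. Then $\kappa(\mathbb P)\to\infty$ as $\lambda\downarrow0$ and $E$ increases through subspaces with dense union in $\mathcal H$.*

So $\kappa$ is both the gain in separation offered by one Gaussian draw and, up to logarithms, its price in observations. Consider a small perturbation $\mathbb Q$ attaining the supremum, and write $\chi^2=\chi^2(\mathbb Q\|\mathbb P)$. By (1), about $1/(\kappa\chi^2)$ draws distinguish the two embeddings with constant advantage. Theorem 4.1 supplies them from about $1/\chi^2$ observations, which any test requires. In this direction the reduction to a Gaussian problem loses only logarithms.

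Which term dominates depends on the features. Both examples below take $\lambda=0$ and a space $E$ spanned by eigenfunctions of the Gaussian kernel. In both, $\pi=1$, and $\kappa$ is the top eigenvalue of the kernel $\langle u_x,u_y\rangle^2$ on mean-zero functions.

| $\mathbb P_0$ | $E$ | $L$ | $\kappa$ | Cost, up to logarithms |
|---|---|---|---|---|
| Uniform on the circle | Trigonometric polynomials of degree $\le N$ | $2N+1$ | $2N$ | $Nm$ |
| Uniform on the sphere in $\mathbb R^d$ | Linear functions | $d$ | $2d/(d+2)$ | $m+d\sqrt m$ |

## 6 Discussion

Theorem 4.1 turns the correspondence in [3] into a reduction between statistical experiments. Run the sampler on each of two data sets, and apply any test designed for two Gaussian samples. Its rejection probability is within $2\varepsilon$ of the Gaussian value, under the null and under every alternative in the class. For instance, Corollary 4.3 with $m>d$ gives Bartlett's test of equal covariances its normal-theory level and power. This remains true when the populations differ in their higher moments, so that permutation calibration is not exact.

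The reduction cannot increase the information in the data. Theorem 4.2 and Proposition 5.1 reconcile this with perfect separation: the price of a draw diverges together with the magnification.

We have not determined the correct logarithmic factors or leading constants. The lower bound is proved only for errors below a small absolute constant.

## 7 Proofs of Main Results

We use two matrix inequalities from [18].

* **Gaussian matrices** [18, Theorem 4.1.1]. Let $W$ be a $p\times q$ matrix with centered, jointly Gaussian entries, and put $s=\max\{\|\mathbb EW^*W\|,\|\mathbb EWW^*\|\}$. Then $\Pr(\|W\|^2>2s\ell)\le(p+q)e^{-\ell}$.
* **Intrinsic Bernstein inequality** [18, Theorem 7.7.1]. Let $A_i$ be independent, centered and self-adjoint, with $\|A_i\|\le R$ and $\sum\mathbb EA_i^2\preceq V$. For $t\ge\|V\|^{1/2}+R/3$,
$$
\Pr\Big(\lambda_{\max}\Big(\sum A_i\Big)\ge t\Big)\le4\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+Rt/3}\Big).
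$$

**Lemma 7.1.** *Let $y_1,\dots,y_b$ be independent copies of a vector $y$ with $|y|^2\le R$ and $\|\mathbb E\,y\otimes y\|\le s$. For $\ell\ge1$, with probability at least $1-16be^{-\ell}$,*

$$
\Big\|\sum y_i\otimes y_i-b\,\mathbb E\,y\otimes y\Big\|\le C\big(\sqrt{bsR\ell}+R\ell\big).
$$

*On this event, $\|\sum y_i\otimes y_i\|\le C(bs+R\ell)$.*

*Proof.* Add a dummy coordinate, and take $V=(bR\,\mathbb E\,y\otimes y)\oplus(bRs+R^2)$. Then $\|V\|=bRs+R^2$ and $\operatorname{tr}V/\|V\|\le b+1$. Apply the Bernstein inequality with both signs. ∎

The next lemma replaces the sampling error of an average by Gaussian noise of known covariance.

**Lemma 7.2.** *Let $\ell\ge1$ and $r^2=b^2/(32\ell)$. There is a Markov kernel that maps $b$ independent copies of any integrable Euclidean random vector $v$ to a vector whose total variation distance from $\mathcal N(\mathbb Ev,I)$ is at most*

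$$
be^{-\ell}+e^{-b/6}+\mathbb E\big[|v|\mathbf 1_{|v|>r}\big]+\Pr\Big(\Big\|\sum_{i\le b}v_i\otimes v_i\Big\|>r^2\Big).
$$

*Proof.* Extend the copies to an infinite sequence. Put $\nu=b/2$ and $h_i=\nu^{-1}v_i\mathbf 1_{|v_i|\le r}$, so that $2\ell|h_i|^2\le1/4$. Let $\gamma$ be the density of $\mathcal N(0,2\ell)$. Let $Y_i$ be independent with density

$$
\big(1+\operatorname{clip}(y/2\ell)\big)\gamma(y),
$$

where clip denotes projection onto $[-1,1]$. Let $t_1<t_2<\cdots$ be the points of an independent Poisson process of rate $\nu$. For $0\le t\le1$, set

$$
a_t=\sum_{t_i\le t}Y_ih_i+(1-t)\nu\,\mathbb Eh_1,\qquad
\Gamma_t=I-2\ell\sum_{t_i\le t}h_i\otimes h_i .
$$

Declare failure, and output $0$, if more than $b$ points fall in $[0,1]$ or if $\|\sum_{i\le b}v_i\otimes v_i\|>r^2$. The first event has probability at most $e^{-b/6}$. Otherwise $\Gamma_1\succeq\frac34I$, and we output a draw from $\mathcal N(a_1,\Gamma_1)$. This requires no knowledge of the law of $v$.

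Fix a Borel set, and let $f(a,\Gamma)$ be its probability under $\mathcal N(a,\Gamma)$. If $\Gamma\succeq\frac12I$ and $2\ell|h|^2\le1/4$, Gaussian convolution gives

$$
\int f(a+yh,\Gamma-2\ell\,h\otimes h)\,\gamma(y-s)\,dy=f(a+sh,\Gamma).
$$

Adding the value and the derivative at $s=0$, we obtain

$$
\int f(a+yh,\Gamma-2\ell\,h\otimes h)\Big(1+\frac y{2\ell}\Big)\gamma(y)\,dy=f(a,\Gamma)+\langle h,\nabla_af(a,\Gamma)\rangle. \tag{2}
$$

Clipping changes the left side by at most $\int(|y|/2\ell-1)_+\gamma(y)\,dy\le e^{-\ell}$.

The generator of $(a_t,\Gamma_t)$, applied to $f$, is

$$
\nu\,\mathbb E\big[f(a+Y_1h_1,\Gamma-2\ell\,h_1\otimes h_1)-f(a,\Gamma)-\langle h_1,\nabla_af(a,\Gamma)\rangle\big].
$$

By (2), this is at most $\nu e^{-\ell}$ in absolute value while $\Gamma\succeq\frac12I$. Let $\tau$ be the first time at which that condition fails, or $1$ if it never does. Then $\Gamma_\tau\succeq\frac14I$, and Dynkin's formula gives

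$$
\big|\mathbb Ef(a_\tau,\Gamma_\tau)-f(\nu\,\mathbb Eh_1,I)\big|\le\nu e^{-\ell}.
$$

Off the failure event, $\tau=1$ and $f(a_1,\Gamma_1)$ is the conditional probability that the output lies in the set. Finally, moving the mean from $\nu\,\mathbb Eh_1$ to $\mathbb Ev$ costs at most $\mathbb E[|v|\mathbf 1_{|v|>r}]$ in total variation. ∎

We next show that noisy multiplications by $\Delta$ suffice to produce the covariance $I+\Delta$.

**Lemma 7.3.** *Put $\sigma_j=1/(2j+2)$. There are universal real numbers $c_0,c_1,\dots$ with the following property. Let $\Delta$ be self-adjoint with $\|\Delta\|\le1/8$, and let $g,g_0,g_1,\dots$ be independent standard Gaussian vectors. For $K\ge1$, set $z_K=0$ and*

$$
z_j=c_jg+4\Delta z_{j+1}+\sigma_jg_j,\qquad j=K-1,\dots,0 .
$$

*Then $\|\operatorname{Cov}z_j\|\le66\sigma_j^2$ and $\|\operatorname{Cov}z_0-I-\Delta\|_{\rm HS}\le C2^{-K}\|\Delta\|_{\rm HS}$.*

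*Proof.* Let $\varphi(t)=t/4-\sum_{j\ge0}\sigma_j^2t^{2j}$. On the complex unit disc, $|\varphi|\le3/4$. Hence $h=\sqrt{1+\varphi}$ is holomorphic there, with $1/2\le|h|\le2$. Let $c_j$ be its Taylor coefficients, which are real. Since $|h'|\le|\varphi'|$, Parseval's identity gives

$$
\sum_{j\ge1}j^2c_j^2\le\frac1{16}+\sum_{j\ge1}4j^2\sigma_j^4\le1 .
$$

Together with $c_0=\sqrt3/2$, this yields $|c_j|\le4\sigma_j$.

With $D=4\Delta$, we have $z_j=\sum_{i=j}^{K-1}D^{i-j}(c_ig+\sigma_ig_i)$, and so

$$
\operatorname{Cov}z_j=\Big(\sum_{i=j}^{K-1}c_iD^{i-j}\Big)^2+\sum_{i=j}^{K-1}\sigma_i^2D^{2(i-j)} .
$$

The first claim follows from $\|D\|\le1/2$. For the second, note that

$$
h(t)^2+\sum_{i\ge0}\sigma_i^2t^{2i}=1+t/4 .
$$

For $|t|\le1/2$, truncating both series before index $K$ changes the left side by at most $C|t|^K\le C2^{1-K}|t|$. Apply this bound to each eigenvalue of $D$. ∎

We prove a slightly more general form of Theorem 4.1, which also gives the corollary.

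**Proposition 7.4.** *Let $(\xi,\zeta)$ be a pair of random vectors in $E$, with $T=\mathbb E\,\xi\otimes\xi+\lambda I$ invertible. Suppose that $L\ge1$, and that $u=T^{-1/2}\xi$ satisfies $|u|^2\le L$ and $\operatorname{Var}\langle u,Bu\rangle\le\kappa\|B\|_{\rm HS}^2$ for all $B$. Suppose also that either $\zeta=0$, or*

$$
\kappa\ge1,\qquad|T^{-1/2}\zeta|^2\le L,\qquad\mathbb E\,\zeta\otimes\zeta\preceq2T .
$$

*Then a Markov kernel, not depending on the law of the pair, turns $C(\kappa m+L\sqrt m)\log^3(Lm/\varepsilon)$ independent copies into output within $\varepsilon$ of $\mathcal N(\mathbb E\zeta,T)^{\otimes m}$.*

*Proof.* Since $\mathbb E\langle u,Bu\rangle^2\le L\,\mathbb E|Bu|^2\le L\|B\|_{\rm HS}^2$, we may assume $\kappa\le L$. Put

$$
\ell=C_1\log(Lm/\varepsilon),\qquad b=\lceil C_2(\kappa m+L\sqrt m)\ell^2\rceil,\qquad K=\lceil2\ell\rceil ,
$$

and use $K+1$ independent batches of size $b$. We fix a large $C_2$ first and a large $C_1$ afterwards. The constants $C$ below depend on neither.

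Call a quantity *negligible* if it is at most $C(bm)^Ce^{-\ell}$. For large $C_1$, a sum of $CK$ negligible quantities is at most $\varepsilon$.

**Step 1: whitening.** Let $\hat S$ be the average of $\xi\otimes\xi$ over the first batch, and put $\hat T=\hat S+\lambda I$. By Lemma 7.1 and the bounded differences inequality, outside an event of negligible probability,

$$
\|T^{-1/2}(\hat T-T)T^{-1/2}\|\le\tfrac1{10},\qquad
\|T^{-1/2}(\hat T-T)T^{-1/2}\|_{\rm HS}^2\le CL^2\ell/b .
$$

Condition on such a batch. (If $\hat T$ is singular, the sampler outputs $0$.) For a fresh pair, define the observable quantities

$$
y=\hat T^{-1/2}\xi,\qquad\eta=\hat T^{-1/2}\zeta,\qquad w=y\otimes y-\hat T^{-1/2}\hat S\hat T^{-1/2}.
$$

Then $\Delta:=\mathbb Ew=\hat T^{-1/2}T\hat T^{-1/2}-I$ satisfies $\|\Delta\|\le1/9$. Since $\|\hat T^{-1/2}T^{1/2}\|^2\le10/9$, we also have $|y|^2\le2L$ and $\|\mathbb E\,y\otimes y\|\le2$. Moreover,

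$$
\|w\|_{\rm HS}\le3L,\qquad
\sup_{\|B\|_{\rm HS}\le1}\mathbb E\langle w,B\rangle_{\rm HS}^2\le2\kappa+\|\Delta\|_{\rm HS}^2\le2\kappa+CL^2\ell/b. \tag{3}
$$

**Step 2: the ideal recursion.** Let $G,G_0,\dots,G_{K-1}$ be independent standard Gaussian elements of $E^m$, viewed as matrices with $m$ columns. Set $Z_K=0$ and

$$
Z_j=c_jG+\sigma_j\big(\mathbb E[v^{(j)}\mid Z_{j+1}]+G_j\big),
$$

where

$$
v^{(j)}=\sigma_j^{-1}\big(4wZ_{j+1}+\mathbf 1_{j=0}\,(\eta,\dots,\eta)\big)
$$

is computed from a fresh pair. Each column follows the recursion of Lemma 7.3, with $\mathbb E\eta$ added at the last step. By that lemma and (1), the law of $\hat T^{1/2}Z_0$ is within $C\sqrt m\,L2^{-K}$ of $\mathcal N(\mathbb E\zeta,T)^{\otimes m}$. This is negligible.

The actual sampler runs the same recursion. At step $j$, it replaces $\mathbb E[v^{(j)}\mid Z_{j+1}]+G_j$ by the output of Lemma 7.2 on a new batch.

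Replace the actual transitions by the ideal ones, one at a time, starting from the first performed. Markov kernels contract total variation. The total error is therefore at most the sum of the bounds in Lemma 7.2, each averaged over the *ideal* law of $Z_{j+1}$. It remains to show that these averages are negligible.

**Step 3: the error of one transition.** Under the ideal law, $Z=4Z_{j+1}/\sigma_j$ is independent of the new batch. Its columns are independent $\mathcal N(0,\Gamma)$ vectors with $\|\Gamma\|\le C$.

Given $w$, the vector $wZ\in E^m$ is centered Gaussian, with expected squared norm at most $CmL^2$. Also $m|\eta|^2\le2mL$. Hence

$$
\mathbb E\exp\big(|v^{(j)}|^2/(CmL^2)\big)\le2 .
$$

Since $r^2\ge C_2^2mL^2\ell^3/32$, the term $\mathbb E[|v^{(j)}|\mathbf 1_{|v^{(j)}|>r}]$ is negligible.

Now regard the $w_i$ as vectors in Hilbert–Schmidt space. By Lemma 7.1 and (3), outside an event of negligible probability,

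$$
\Big\|\sum w_i\otimes w_i\Big\|\le C(b\kappa+L^2\ell),\qquad
\Big\|\sum y_i\otimes y_i\Big\|+\Big\|\sum\eta_i\otimes\eta_i\Big\|\le Cb .
$$

Since $w_i^2\preceq2|y_i|^2\,y_i\otimes y_i+2I$, it follows that $\|\sum w_i^2\|\le CLb$.

Condition on such a batch, and define the Gaussian operator $W:\mathbb R^b\to E^m$ by $Wa=\sum a_iw_iZ$. For $|a|=1$,

$$
\mathbb E|Wa|^2\le Cm\Big\|\sum a_iw_i\Big\|_{\rm HS}^2\le Cm(b\kappa+L^2\ell),
$$

which bounds $\|\mathbb EW^*W\|$. The columns of $Z$ are independent, so $\mathbb EWW^*$ is block diagonal with $m$ blocks equal to $\sum w_i\Gamma w_i$. Its norm is thus at most $CLb$, with no factor $m$.

The ranges of all the $w_i$ lie in the span of the $2b$ vectors $y$ from the first batch and the current one. So $W$ can be written as a matrix with at most $2bm$ rows. The Gaussian matrix inequality gives, outside an event of negligible probability,

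$$
\|W\|^2\le C\ell\,(mb\kappa+mL^2\ell+Lb).
$$

If $\zeta\ne0$, the operator $a\mapsto\sum a_i(\eta_i,\dots,\eta_i)$ has squared norm at most $Cmb\le Cmb\kappa$. In either case,

$$
\Big\|\sum_{i\le b}v_i^{(j)}\otimes v_i^{(j)}\Big\|\le C\ell\,(mb\kappa+mL^2\ell+Lb)\le\frac{b^2}{32\ell}=r^2
$$

once $C_2$ is large. Every term in Lemma 7.2 is therefore negligible. The sampler uses $(K+1)b$ observations, as required. ∎

**Proof of Theorem 4.1.** Apply Proposition 7.4 to $\xi=\xi_x$, with $\zeta=0$ for the centered embedding and $\zeta=\xi_x$ for the uncentered one. ∎

**Proof of Theorem 4.2.** Use coordinates whitened by $T_{\mathbb P_0}$, so that the features are $u_x$ and $T_{\mathbb P_0}=I$. Put

$$
w_x=u_x\otimes u_x-\int u\otimes u\,d\mathbb P_0 ,
$$

so that $\|w_x\|_{\rm HS}\le2L$ for $\mathbb P_0$-almost every $x$. Any law $\mathbb P\ge\mathbb P_0/2$ carried by $\{|u_x|^2\le L\}$ has $T_{\mathbb P}\succeq\frac12I$. Consequently,

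$$
L(\mathbb P)\le2L,\qquad\kappa(\mathbb P)\le4\Big\|\int w_x\otimes w_x\,d\mathbb P\Big\|. \tag{4}
$$

Fix a sampler that is $\varepsilon_0$-accurate on $\mathcal C(2L,\bar\kappa)$. Steps 1 to 3 prove $n\ge cL\sqrt m$. Step 4 proves $n\ge c\kappa m$ when $\kappa\sqrt m\ge L$. Together these give the theorem.

**Step 1: planting atoms.** Let $\rho$ be $\mathbb P_0$ conditioned on $|u_x|^2\ge L/2$, and put $S_\rho=\int u\otimes u\,d\rho$. Then $\pi\rho\le\mathbb P_0$, and so $\pi S_\rho\preceq I$. Set

$$
M=\lceil m\pi^2L^2\rceil,\qquad\omega=\frac{\pi}{2M}.
$$

Draw $x_1,\dots,x_M$ independently from $\rho$, and define the random law

$$
\mathbb P=\mathbb P_0-\frac\pi2\rho+\omega\sum_{j\le M}\delta_{x_j}.
$$

Then $\mathbb P\ge\mathbb P_0/2$ and $T_{\mathbb P}=I+\Delta$, where

$$
\Delta=\omega\sum_{j\le M}(u_{x_j}\otimes u_{x_j}-S_\rho)\succeq-\tfrac12I,
\qquad
\mathbb E\|\Delta\|_{\rm HS}^2\le\omega^2ML^2\le\frac1{4m}. \tag{5}
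$$

We have $\|\int w\otimes w\,d\rho\|\le\kappa/\pi$. Apply Lemma 7.1 with $\ell=\log(16M/\varepsilon_0)$. By (4), with probability at least $1-\varepsilon_0$,

$$
\kappa(\mathbb P)\le4\kappa+C\omega\Big(\frac{M\kappa}\pi+L^2\ell\Big)\le\bar\kappa .
$$

Here the constant in $\bar\kappa$ is fixed after $\varepsilon_0$.

Consider two joint laws for the atoms and a matrix $Z=(z_1,\dots,z_m)$. Under the *ideal* law, $Z$ is drawn from $\mathcal N(0,I+\Delta)^{\otimes m}$. Under the *actual* law, $Z$ is the sampler's output on $n$ observations from $\mathbb P$. These joint laws are within $2\varepsilon_0$ in total variation. We compare them through the statistic

$$
A=\sum_{j\le M}\Big(\psi(x_j,Z)-\int\psi(x,Z)\,d\rho(x)\Big),
\qquad
\psi(x,Z)=\mathbf 1\Big\{\sum_{i\le m}\langle e_x,z_i\rangle^2>m\Big\},
$$

where $e_x=u_x/|u_x|$.

**Step 2: the ideal law.** We claim that, for an absolute constant $c_1\in(0,1]$,

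$$
\mathbb E_{\rm id}A\ge c_1\sqrt M,\qquad\mathbb E_{\rm id}A^2\le2M. \tag{6}
$$

For the second bound, compare with the law under which $Z$ is standard Gaussian and independent of the atoms. Under that law, Hoeffding's inequality gives $\mathbb Ee^{A^2/M}\le3$. By (5), the relative entropy of the ideal law with respect to it is

$$
\frac m2\,\mathbb E\operatorname{tr}\big(\Delta-\log(I+\Delta)\big)\le\frac m2\,\mathbb E\|\Delta\|_{\rm HS}^2\le\frac18 .
$$

The variational inequality for relative entropy yields $\mathbb E_{\rm id}A^2/M\le1/8+\log3\le2$.

For the first bound, let $F(t)=\Pr\big((1+t)\chi_m^2>m\big)$. Given the atoms, $\psi(x,Z)$ has mean $F(\langle e_x,\Delta e_x\rangle)$. With $y=m/(1+t)$,

$$
F'(t)=\frac{(y/2)^{m/2}e^{-y/2}}{(1+t)\,\Gamma(m/2)} .
$$

The numerator is largest at $y=m$. Stirling's formula therefore gives

$$
0\le F'(t)\le C\sqrt m\quad(t\ge-\tfrac12),
\qquad
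F'(t)\ge c\sqrt m\quad\big(|t|\le\tfrac1{2\sqrt m}\big). \tag{7}
$$

Let $x,x'$ be further independent draws from $\rho$, and put

$$
t=\omega\sum_{j=2}^M\langle e_x,u_{x_j}\rangle^2-\frac\pi2\langle e_x,S_\rho e_x\rangle\ \ge-\frac12 .
$$

By exchangeability of the atoms,

$$
\frac{\mathbb E_{\rm id}A}M
=\mathbb E\big[F(t+\omega|u_x|^2)-F(t)\big]
-\mathbb E\big[F(t+\omega\langle e_x,u_{x'}\rangle^2)-F(t)\big].
$$

By (7) and $S_\rho\preceq I/\pi$, the second expectation is at most $C\sqrt m\,\omega/\pi$.

For the first expectation, observe that

$$
|\mathbb E[t\mid x]|\le\omega L\le\frac1{2m\pi L},
\qquad
\operatorname{Var}(t\mid x)\le\frac{\omega^2ML}\pi\le\frac1{4m\pi L}.
$$

If $\pi L\ge32$, Chebyshev's inequality shows that $|t|+\omega L\le1/(2\sqrt m)$ with probability at least $1/2$. Since $|u_x|^2\ge L/2$, the first expectation is at least $c\sqrt m\,\omega L$, by (7). Hence

$$
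\mathbb E_{\rm id}A\ge\tfrac12\sqrt m\,(c\pi L-C)\ge c_1\sqrt M
$$

when $\pi L$ exceeds a large absolute constant. This proves (6).

**Step 3: the actual law.** An observation from $\mathbb P$ can be generated as follows. With probability $\pi/2$, choose a uniform index $j$ and return $x_j$. Otherwise, sample from a fixed law that does not depend on the atoms.

Let $J$ be the set of indices chosen in $n$ observations. Its size is dominated by a $\mathrm{Binomial}(n,\pi/2)$ variable. Given $J$, the atoms indexed by $J$, and $Z$, the remaining atoms are still independent with law $\rho$. Their contribution to $A$ has conditional mean zero and variance at most $M/4$. The contribution of $J$ is at most $|J|$ in absolute value.

Suppose that $n\pi\le c_1\sqrt M$. Then

$$
\mathbb E_{\rm act}A\le\tfrac12c_1\sqrt M,\qquad
\mathbb E_{\rm act}A^2\le\mathbb E|J|^2+M/4\le2M .
$$

By (6) and the Cauchy–Schwarz inequality,

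$$
\tfrac12c_1\sqrt M
\le\mathbb E_{\rm id}A-\mathbb E_{\rm act}A
\le\sqrt{4\varepsilon_0}\,\big(\mathbb E_{\rm id}A^2+\mathbb E_{\rm act}A^2\big)^{1/2}
\le4\sqrt{\varepsilon_0M}.
$$

This is impossible if $\varepsilon_0<c_1^2/64$. Therefore $n>c_1\sqrt M/\pi\ge c_1L\sqrt m$.

**Step 4: the magnification term.** Suppose that $\kappa\sqrt m\ge L$. Choose $B$ with $\|B\|_{\rm HS}=1$ such that $g(x)=\langle w_x,B\rangle_{\rm HS}$ has variance $\kappa$ under $\mathbb P_0$. Put $\theta=1/(4\kappa\sqrt m)$ and $d\mathbb Q=(1+\theta g)\,d\mathbb P_0$. Since $|\theta g|\le1/2$, (4) shows that $\mathbb Q\in\mathcal C(2L,6\kappa)$.

We have $\langle T_{\mathbb Q}-I,B\rangle_{\rm HS}=\theta\kappa=1/(4\sqrt m)$. By (1), the target laws for $\mathbb P_0$ and $\mathbb Q$ are at distance at least $1/400$. On the other hand, $\chi^2(\mathbb Q\|\mathbb P_0)=\theta^2\kappa$. Contraction of total variation and Pinsker's inequality give

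$$
\frac1{400}-2\varepsilon_0\le\mathrm{TV}(\mathbb Q^{\otimes n},\mathbb P_0^{\otimes n})\le\Big(\frac n{32\kappa m}\Big)^{1/2}.
$$

For $\varepsilon_0\le1/1600$, this yields $n\ge c\kappa m$. This step makes no use of the assumption on $\pi L$. ∎

**Proof of Corollary 4.3.** *Part 1.* Use $CL\log(2/\varepsilon)$ observations to form a sample mean $\bar X$. By the bounded differences inequality, $|\Sigma^{-1/2}(\bar X-\mu)|\le1$ with probability at least $1-\varepsilon/2$. Condition on such a value.

From two fresh observations, form $\xi=(X-X')/\sqrt2$ and $\zeta=X-\bar X$. Then $\mathbb E\,\xi\otimes\xi=\Sigma$ and $\mathbb E\,\zeta\otimes\zeta\preceq2\Sigma$. After multiplication by $\Sigma^{-1/2}$, both vectors have squared norm at most $4L$. For symmetric $B$, the quadratic form of $\Sigma^{-1/2}\xi$ is

$$
\tfrac12\langle u,Bu\rangle+\tfrac12\langle u',Bu'\rangle-\langle u,Bu'\rangle .
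$$

The three terms are uncorrelated, so its variance is at most $(\kappa/2+1)\|B\|_{\rm HS}^2$. Apply Proposition 7.4 with $\lambda=0$ and parameters $4L$, $\kappa+1$ and $\varepsilon/2$. Then add $\bar X$ to each draw.

*Part 2.* Apply Theorem 4.2 with the linear kernel, $\lambda=0$, and $\mathbb P_0$ uniform on the sphere of radius $\sqrt d$. Here $L=d$, $\pi=1$ and $\kappa=2d/(d+2)\ge1$. For $m\ge\log d$, the number $\bar\kappa$ is at most an absolute constant $\kappa_*$.

Multiplying each observation by an independent random sign turns any $\mathbb P\in\mathcal C(2d,\bar\kappa)$ into a member of $\mathcal D(2d,\kappa_*)$ with mean zero and covariance $S_{\mathbb P}$. A sampler for the latter class thus gives one for the former.

*Part 3.* Let $u$ be an isotropic log-concave vector. Borell's lemma [19] gives $\Pr(|u|>t\sqrt d)\le Ce^{-ct}$. Klartag's theorem [20] gives $\operatorname{Var}f(u)\le C\log(2d)\,\mathbb E|\nabla f(u)|^2$ for smooth $f$.

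Condition the law on $|u|\le\ell\sqrt d$, where $\ell=C_1\log(dm/\varepsilon)$. This changes the law in total variation, the standardised mean in norm, and the standardised covariance in Hilbert–Schmidt norm, each by at most $Cde^{-c\ell}$. It increases variances by a factor of at most $2$. For large $C_1$, the conditioned law therefore lies in $\mathcal D(Cd\ell^2,C\log(2d))$.

Run the sampler of Part 1 for this class, with error $\varepsilon/2$, on the original data. It uses $n\le C(m+d\sqrt m)\ell^5$ observations. By (1), the additional error is at most $C(n+\sqrt m)de^{-c\ell}$, which is below $\varepsilon/2$ for large $C_1$. ∎

**Proof of Proposition 5.1.** The bound $\kappa\le L$ was shown in the first line of the proof of Proposition 7.4. With $f=d\mathbb Q/d\mathbb P-1$,

$$
\big\langle T_{\mathbb P}^{-1/2}(S_{\mathbb Q}-S_{\mathbb P})T_{\mathbb P}^{-1/2},B\big\rangle_{\rm HS}
=\operatorname{Cov}_{\mathbb P}\big(f,\langle u,Bu\rangle\big).
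$$

The variational formula follows from the Cauchy–Schwarz inequality. Equality is attained when $f$ is a small multiple of the centered quadratic form of a maximising $B$.

For $h\in E$, take $B=T_{\mathbb P}^{1/2}h\otimes T_{\mathbb P}^{1/2}h$. Then $\langle u_x,Bu_x\rangle=h(x)^2$, so

$$
\kappa(\mathbb P)\ge\frac{\operatorname{Var}_{\mathbb P}(h^2)}{\big(\int h^2\,d\mathbb P+\lambda\|h\|_{\mathcal H}^2\big)^2}.
$$

Non-atomicity provides a set of any probability $p\in(0,1)$. Approximate its indicator, in $L^2(\mathbb P)$ and almost everywhere, by functions from the union of the spaces $E$. Fatou's lemma gives $\liminf\kappa(\mathbb P)\ge1/p-1$. Now let $p\downarrow0$. ∎
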